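# The exact R-order of multi-point methods in Banach spaces under relaxed smoothness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the order of a multi-point method in Banach spaces depends on the smoothness of the operator. We treat at once all consistent methods without memory that are built from point values of the operator and its derivatives by linear combinations and analytic operator weights with fixed coefficients. Let the operator have Hölder smoothness $r>1$, where $r$ exceeds the order of the highest derivative used. Equality is also allowed if that derivative is evaluated at polynomially computed points. From one run of the method on a triangular polynomial system indexed by rooted trees, we obtain a number $p(r)$. We prove semilocal convergence of R-order at least $p(r)$ when the first Newton correction is small enough, and we construct an operator on Hilbert space for which the R-order is exactly $p(r)$. The function $p$ is piecewise polynomial with integer coefficients, and it gives the least smoothness at which a method keeps its classical order. For the modified Chebyshev-Halley methods of Wang and Kou with analytic weight, $p(r)=\min\{2r-1,\,r+2,\,6\}$ for $r\ge2$.

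**Keywords** Multi-point methods · R-order of convergence · Semilocal convergence · Hölder condition · Rooted trees · Chebyshev-Halley method

**Mathematics Subject Classifications (2020)** 65J15 · 65H10 · 47J25

## 1 Introduction

We consider the equation

$$F(x)=0,\tag{1}$$

where $X$ and $Y$ are real Banach spaces and $F$ maps a non-empty open convex set $\Omega\subseteq X$ into $Y$.

Many methods of high order for (1) have been built on Newton's method [1]. Their orders are usually found by Taylor expansion, which needs far more derivatives than the methods evaluate. It is natural to ask what order remains when these derivatives do not exist. Wang and Kou [2], continuing [3], studied this question for the modified Chebyshev-Halley methods

$$\begin{cases}z_n=x_n-\left[I+\frac12G_n+G_n^2Q(G_n)\right]\Gamma_nF(x_n),\\[2pt] x_{n+1}=z_n-\left[I+G_n+G_n^2+\frac12\Gamma_nF''(u_n)G_n\Gamma_nF(x_n)+\delta G_n^3\right]\Gamma_nF(z_n).\end{cases}\tag{2}$$

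Here $\Gamma_n=F'(x_n)^{-1}$, $u_n=x_n-\frac12\Gamma_nF(x_n)$, $G_n=\Gamma_nF''(u_n)\Gamma_nF(x_n)$, $Q$ is an operator weight and $\delta$ is a parameter. They proved an error bound of R-order $3$ when $F''$ is only bounded. They also obtained R-order at least $5+q$ under a condition on $F'''$ that implies local Hölder continuity with exponent $q$.

There are many results of this type. Third-order methods were studied under a bounded second derivative in [4], and Chebyshev's method under modified Kantorovich conditions in [5]. More recently, the orders of the methods of Sharma and Arora [6] and of other Jarratt-type methods were recovered from assumptions on the first three derivatives [7, 8]. Jiao and Gao [9] obtained rates for scalar interpolation methods under Hölder conditions. Each of these works treats one family by estimates designed for it. We know of no result that gives the exact order of a general multi-point method under a given smoothness assumption.

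In this paper, we give such a result. We suppose that

(A1) $\Gamma_0=F'(x_0)^{-1}$ exists and $\|\Gamma_0\|\le\beta$,

(A2) $\|\Gamma_0F(x_0)\|\le\eta$,

(A3) $F$ is $k$ times Fréchet differentiable, $\|F^{(j)}(x)\|\le M$ for $2\le j\le k$, and $\|F^{(k)}(x)-F^{(k)}(y)\|\le M\|x-y\|^q$, for all $x,y\in\Omega$.

Here $k\ge1$ and $0\le q\le1$, and we call $r=k+q>1$ the *smoothness*. The relaxed conditions of [2] are the case $k=2$, $q=0$.

The class of methods is given in Definition 1. It contains the Chebyshev-Halley, Jarratt, quadrature-based and frozen-derivative methods, their variants with analytic weights, and their compositions. It does not contain methods with memory or with divided-difference operators. Let $K$ be the order of the highest derivative that a method uses. We require $r>K$ and $k\ge K$, or else $r=k=K$ with the restriction stated in condition (C) of Section 2. To each method we attach an explicit function $p(r)$, defined in (8), and prove the following.

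- If $\eta$ is small enough and $\Omega$ contains a suitable ball about $x_0$, the method converges with an a priori bound of R-order $p(r)$ (Theorem 1).
- Some operator on Hilbert space satisfying (A1)-(A3) has R-order exactly $p(r)$. The one-step estimate is already sharp in finite dimension (Theorem 2).
- The function $p$ is piecewise polynomial, and for $r>K$ it is multiplicative under composition. A method of classical order $p_\infty$ with $m$ values of $F$ per step satisfies $\min\{r,p_\infty\}\le p(r)\le\min\{r^m,p_\infty\}$ (Theorem 3).

For the methods (2) with analytic $Q$, we find

$$p(r)=\min\{2r-1,\ r+2,\ 6\},\qquad r\ge2.\tag{3}$$

So both orders in [2] are sharp, and the order is $3+2q$ when $F''$ is Hölder continuous with exponent $q$. No method of the class with the same sequence of evaluations does better at any smoothness. Our results concern orders over all Banach spaces. We do not optimize the constants, and a method may be faster on scalar equations.

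Rooted trees, and triangular polynomial systems that isolate one tree, come from Butcher's theory of Runge-Kutta methods [10]. That theory was applied to Newton-like iterations for smooth problems in [11]. It rests on Taylor series, which are not available under (A3). The new step here is to replace monomials by Newton interpolation polynomials whose nodes are generated by the method itself. Elementary differentials then become divided differences, and their sizes can be found exactly at every smoothness. Lemma 3 uses the idea behind Woźniakowski's order of information [12]. The chaining of blocks in Theorem 2 is in the spirit of the lower bounds in [13, 14].

## 2 Some preliminary results

Let $B(x,R)$ denote the open ball, and put $\alpha=\min\{1,r-1\}$. By (A3), $\|F'(x)-F'(y)\|\le M\|x-y\|^\alpha$. At the current iterate $x$, define

$$\Gamma=F'(x)^{-1},\qquad v=-\Gamma F(x),\qquad g(h)=h-\Gamma[F(x+h)-F(x)].\tag{4}$$

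Then $g(0)=0$, $g'(0)=0$, and

$$-\Gamma F(x+h)=v-h+g(h),\quad \Gamma F'(x+h)=I-g'(h),\quad \Gamma F^{(j)}(x+h)=-g^{(j)}(h)\ \ (j\ge2).$$

So $x+h^*$ solves (1) if and only if $h^*=v+g(h^*)$.

**Definition 1** A *method* is a rule $x_+=x+h_+$, where $h_+$ is the last member of a finite list of vectors. The list starts with $v$. Each later member is formed from earlier members in one of the following ways:

(i) as a linear combination with fixed real coefficients;

(ii) as $g(y)$;

(iii) as $H(A_1,\dots,A_s)w$. Each $A_i$ is an operator of the form $g^{(j)}(y)[w_1,\dots,w_{j-1},\,\cdot\,]$ with $j\ge1$. The weight $H$ is a fixed real power series in noncommuting variables, whose coefficients grow at most exponentially with the degree.

We require consistency, that is, $h_+=v$ when $g=0$. The vectors $y$ in (ii) and (iii) are the *evaluation points*. We write $K\ge1$ for the highest order of derivative used, and $m$ for the number of values of $F$ used, counting $F(x)$.

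Rule (iii) includes the inversion of $\sum c_iF'(x+y_i)$ when $\sum c_i\ne0$, through the Neumann series. Throughout the paper we assume

(C) $K\le k$; and if $r=K$, the points at which $g^{(K)}$ is evaluated are computed with polynomial weights $H$ only.

The methods (2) satisfy (C) whenever $k\ge2$, because $g''$ is evaluated at $v/2$.

We use two simple properties of methods. First, they commute with translations and with linear maps. Indeed, suppose that $L\circ F=\tilde F\circ L$ for a bounded linear $L$, and that $F'(x)$ and $\tilde F'(Lx)$ are invertible. Then $Lv=\tilde v$ and $L\circ g=\tilde g\circ L$. By induction, $L$ maps the list for $F$ at $x$ to the list for $\tilde F$ at $Lx$. We call this *equivariance*.

Second, call a system $y-G(y)=0$ *triangular* if each component of $G$ depends only on earlier coordinates. For a finite triangular system the operators in (iii) are strictly triangular, so the method is always defined. By equivariance, a coordinate of an iterate depends only on the equations up to that coordinate.

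Next we define the model system of a method. A *tree* is either the leaf $\bullet$ or an unordered expression

$$\tau=[\sigma_1^{a_1},\dots,\sigma_l^{a_l}],\qquad a_i\ge1,\quad |a|=a_1+\dots+a_l\ge2,$$

whose *children* $\sigma_i$ are distinct trees. Its number of leaves is $|\tau|=\sum a_i|\sigma_i|$, where $|\bullet|=1$.

By induction on $|\tau|$ we define a set $\mathcal T$ of trees, starting with $\bullet\in\mathcal T$. Each $\sigma\in\mathcal T$ receives an equation and a list of $n(\sigma)$ distinct real *nodes* $t_0=0,t_1,\dots,t_{n(\sigma)-1}$. We extend this list periodically and put

$$N_{\sigma,a}(t)=(t-t_0)(t-t_1)\cdots(t-t_{a-1}).$$

This polynomial vanishes to order at least $\lfloor a/n(\sigma)\rfloor$ at every node of $\sigma$. For a tree $\tau$ whose children lie in $\mathcal T$, put

$$b_i=\lfloor a_i/n(\sigma_i)\rfloor .$$

We admit $\tau$ to $\mathcal T$ if $|b|=b_1+\dots+b_l\le K$, and we then define

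$$P_\tau(y)=\prod_{i=1}^lN_{\sigma_i,a_i}(y_{\sigma_i})-(\text{the linear part of this product at }0).\tag{5}$$

The linear part is zero unless $l=1$. The *model system* is

$$y_\bullet=1,\qquad y_\tau=P_\tau(y)\quad(\tau\in\mathcal T,\ \tau\ne\bullet).\tag{6}$$

We write it as $y=\hat v+\hat g(y)$ and denote its solution by $\hat h^*$. Apply one step of the method to (6), starting from $0$, and let $\hat w$ be the value taken by the vector $w$ of the list. The nodes of $\tau$ are the distinct numbers among $0$, $\hat h^*_\tau$ and the $\hat y_\tau$, where $y$ runs over the evaluation points. They may be listed in any order with $0$ first. These numbers depend only on the equations for $\tau$ and its subtrees, so the induction is well founded.

A *grid point* is a vector each of whose coordinates is a node of the corresponding tree. Thus $\hat h^*$ and all $\hat y$ are grid points, and they remain so when some coordinates are replaced by $0$.

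Put $e=\hat h_+-\hat h^*$, and call $\tau$ an *error tree* if $e_\tau\ne0$. By consistency, $e_\bullet=0$. Nothing so far depends on $r$. The smoothness enters only through the *weights* of the trees, defined by $\rho(\bullet)=1$ and

$$\rho(\tau)=\max\Big\{\sum_i\theta_i\,\rho(\sigma_i):\ \theta\in\mathbb R^l,\ \ b_i\le\theta_i\le a_i,\ \ \sum_i\theta_i\le r\Big\}.\tag{7}$$

A maximizer is found by starting from $\theta=b$ and spending the rest of the budget $r$ on the heaviest children first. The *order function* of the method is

$$p(r)=\inf\{\rho(\tau):\ e_\tau\ne0\}.\tag{8}$$

Any feasible $\theta$ can be increased until its sum is $\min\{r,|a|\}\ge1+\alpha$. Hence $\rho(\tau)\ge1+\alpha$ for $\tau\ne\bullet$, so $p(r)>1$. For the same reason,

$$\rho(\tau)\ge\rho(\sigma_i)+\alpha\quad\text{whenever some feasible }\theta\text{ has }\theta_i\ge1.\tag{9}$$

Let $S\subset\mathcal T$ be finite, let $\phi$ be a function on $\mathbb R^S$, and let $\tau\in\mathcal T$ have its children in $S$. For each $i$, take the divided difference of $\phi$ in the variable $y_{\sigma_i}$ at the nodes $t_0,\dots,t_{a_i}$ of $\sigma_i$, and set all other variables to $0$. We call the result $D_\tau\phi$. No node of $\sigma_i$ occurs more than $b_i+1$ times. So $D_\tau\phi$ is a fixed linear combination of derivatives $\partial^\gamma\phi$, with $\gamma\le b$, at grid points. See [15] for the basic facts on divided differences.

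**Lemma 1** *Let $\phi$ take values in a Banach space and be $K$ times differentiable near the grid points of $\mathbb R^S$, with $\phi(0)=0$ and $\phi'(0)=0$. Then $\phi$ and $\sum_\tau P_\tau\,D_\tau\phi$ have the same derivatives of orders $0,\dots,K$ at every grid point. The sum is over the finitely many $\tau\in\mathcal T\setminus\{\bullet\}$ with children in $S$.*

*Proof* Consider first one variable with $n$ nodes. Newton's form of Hermite interpolation gives, at each node $t$,

$$f^{(j)}(t)=\sum_{a<(j+1)n}N_a^{(j)}(t)\,f[t_0,\dots,t_a],$$

while $N_a^{(j)}(t)=0$ for $a\ge(j+1)n$.

Now take tensor products. For a multi-index $a$ on $S$, write $N_a$ for the product polynomial and $D_a$ for the product divided difference. Then $\Pi=\sum_{|b|\le K}N_aD_a\phi$ agrees with $\phi$ to order $K$ at every grid point. In particular, $\Pi$ has no constant or linear part. We may therefore delete these parts from each $N_a$. The terms with $|a|\le1$ disappear, and the others become $P_\tau D_\tau\phi$. □

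**Lemma 2** *Let $c$ be a grid point, let $|\gamma|\le K$, and suppose that $\partial^\gamma P_\tau(c)\ne0$. For each child $\sigma$ of $\tau$:*

(a) *$\rho(\tau)\ge\min\{1,r-|\gamma|\}\,\rho(\sigma)$;*

(b) *if $\gamma=0$ or $\gamma_\sigma\ge1$, then $\rho(\tau)\ge\rho(\sigma)+\alpha$.*

*Proof* If $l=1$, then $\theta_1=\max\{b_1,1\}$ is feasible, and (9) gives both claims.

If $l\ge2$, then $P_\tau$ is a product, and the hypothesis forces $b\le\gamma$. Start from $\theta=b$. If the entry for $\sigma$ is at least $1$, apply (9). If it is $0$, it can be raised to $\min\{1,r-|\gamma|\}$, which gives (a). Under the hypothesis of (b) it can be raised to $1$, and (9) applies again. □

**Lemma 3** *Let $\pi$ be a real polynomial on $\mathbb R^S$ with $\pi(0)=0$ and $\pi'(0)=0$. Put $\ell_\pi(y)=\sum_\tau(D_\tau\pi)\,y_\tau$, with the sum as in Lemma 1.*

(a) *We have $\ell_\pi(\hat h^*)=\pi(\hat h^*)$. If $\pi^{(j)}(\hat y)=0$ for every evaluation $g^{(j)}(y)$, $j\ge0$, used in computing $w$, then $\ell_\pi(\hat w)=0$.*

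(b) *There is an error tree of weight at most $r^m$.*

*Proof* (a) We have $\ell_\pi(\hat v)=0$. By Lemma 1, $\ell_\pi\circ\hat g$ agrees with $\pi$ to order $K$ at grid points. This gives the first claim. It also shows that $\ell_\pi$ annihilates every value $\hat g(\hat y)$ and the range of every operator $A_i$ used for $w$. The second claim follows by induction along the list.

(b) Let $y_1,\dots,y_{m-1}$ be the points used in rule (ii), in order, and put $y_m=h_+$. We construct functionals $\ell_i$, each involving finitely many trees of weight at most $r^i$, such that

$$\ell_i(\hat h^*)=1,\qquad \ell_i(\hat y_1)=\dots=\ell_i(\hat y_i)=0.$$

Take $\ell_0(y)=y_\bullet$. Given $\ell_i$, choose a polynomial $f$ with $f(0)=0$ and $f(1)=1$, whose derivatives of orders $1,\dots,K$ vanish at $0$ and at $\ell_i(\hat y)$ for every evaluation point $y$. By (a) and (7), $\ell_{i+1}=\ell_{f\circ\ell_i}$ has the required properties. Finally $\ell_m(e)=-1$, which proves (b). □

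## 3 Recurrence relations for the methods

In this section $F$ satisfies (A3), $\|\Gamma\|\le2\beta$ and $\|v\|\le\varepsilon\le1$. Every estimate $O(\cdot)$ is asserted for $\varepsilon\le\bar\varepsilon$ and $B(x,R_0\varepsilon)\subseteq\Omega$. The numbers $\bar\varepsilon>0$ and $R_0\ge3$ and the implied constant depend only on the method, on $k$, $q$ and $\beta M$, and on the tree or level in question.

The map $g$ satisfies (A3) with constant $2\beta M$, and $g'(h)=O(\varepsilon^\alpha)$ when $h=O(\varepsilon)$. By the contraction principle, $h=v+g(h)$ has a solution $h^*$ with $\|h^*\|\le2\varepsilon$.

For each tree we define a vector of $X$ by the recurrence

$$W_\bullet=v,\qquad W_\tau=D_\tau\Big[y\mapsto g\Big(\sum_iy_{\sigma_i}W_{\sigma_i}\Big)\Big].\tag{10}$$

For a finitely supported $c\in\mathbb R^{\mathcal T}$, put $W(c)=\sum c_\tau W_\tau$. Let $c,d_1,\dots,d_j$ be supported in a finite set $S$, where $c$ is a grid point and $0\le j\le K$. Lemma 1, applied to $g\circ W$ on $\mathbb R^S$, gives the exact identity

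$$g^{(j)}(W(c))[W(d_1),\dots,W(d_j)]=W\big(\hat g^{(j)}(c)[d_1,\dots,d_j]\big).\tag{11}$$

The argument on the right has finite support, because $P_\tau$ vanishes on $\mathbb R^S$ when $\tau$ has a child outside $S$.

**Lemma 4** *For every $\tau\in\mathcal T$, we have $W_\tau=O(\varepsilon^{\rho(\tau)})$.*

*Proof* We use induction on $|\tau|$. In one variable, $f[t_0,\dots,t_a]$ annihilates polynomials of degree less than $a$ and involves derivatives of order at most $b$. For each integer $j$ with $b\le j\le a$, Taylor's formula with integral remainder therefore gives

$$f[t_0,\dots,t_a]=\int f^{(j)}\,d\mu .$$

Here $\mu$ is a finite signed measure on the convex hull of the nodes, independent of $f$. Taking $f=t^j$ shows that $\mu$ has total mass $0$ if $j<a$.

Apply this in each variable. For any integer multi-index $\gamma$ with $b\le\gamma\le a$ and $|\gamma|\le k$, we obtain

$$W_\tau=\int g^{(|\gamma|)}\Big(\sum_it_iW_{\sigma_i}\Big)\big[W_{\sigma_1}^{\gamma_1},\dots,W_{\sigma_l}^{\gamma_l}\big]\,d\mu_1(t_1)\cdots d\mu_l(t_l),\tag{12}$$

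where the exponents denote repeated arguments. When $q=0$, we read (12) after applying an arbitrary continuous linear functional. The integrand is then a bounded Borel function.

If $|a|\le k$, take $\gamma=a$. Since $|a|\ge2$, the derivative in (12) is bounded, and the claim follows.

If $|a|>k$, then (7) has a maximizer of the following form: an integer vector $\gamma$ with $b\le\gamma\le a$ and $|\gamma|=k$, increased by $q$ in one position $i$ with $\gamma_i<a_i$. The measure $\mu_i$ has mass $0$, so we may subtract from the integrand its value at $t_i=0$. The Hölder condition then gives

$$\|W_\tau\|\le C\,\|W_{\sigma_i}\|^q\prod_j\|W_{\sigma_j}\|^{\gamma_j}=O(\varepsilon^{\rho(\tau)}).\qquad\square$$

For $c\in\mathbb R^{\mathcal T}$ and a level $\nu\ge1$, let $c^{<\nu}$ be obtained from $c$ by setting all coordinates of weight at least $\nu$ to zero. The next lemma replaces Taylor expansion. It holds at every level, however small the smoothness is.

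**Lemma 5** *Let $w$ be a vector of the method, or let $w=h^*$. For every $\nu\ge1$, the vector $\hat w^{<\nu}$ has finite support and*

$$w=W(\hat w^{<\nu})+O(\varepsilon^\nu).\tag{13}$$

*Proof* The assertion holds for $v$ and is preserved by linear combinations. At level $1$ it says that $w=O(\varepsilon)$. By Lemma 4, it passes from any level to all lower levels. Also, by (11) and induction, a vector computed with polynomial weights only has finitely supported $\hat w$ and equals $W(\hat w)$ exactly.

*One evaluation.* Let $w=g^{(j)}(y)[w_1,\dots,w_j]$, where $0\le j\le K$ and $y$ is an evaluation point. Suppose that the assertion holds for $y,w_1,\dots,w_j$.

Assume first that $j<r$. Then $g^{(j)}$ is Hölder continuous with exponent $\vartheta=\min\{1,r-j\}$. Put $\nu'=\nu/\vartheta$ and

$$d=\hat g^{(j)}(\hat y^{<\nu'})[\hat w_1^{<\nu'},\dots,\hat w_j^{<\nu'}].$$

By (11), $d$ has finite support and $w=W(d)+O(\varepsilon^\nu)$. Let $\rho(\tau)<\nu$. If all children of $\tau$ have weight less than $\nu'$, then $d_\tau=\hat w_\tau$. Otherwise both numbers vanish, by Lemma 2(a). So $d^{<\nu}=\hat w^{<\nu}$, and Lemma 4 gives (13).

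If $j=r$, then $j=K$, and $y=W(\hat y)$ by (C). We take $d=\hat g^{(j)}(\hat y)[\hat w_1^{<\nu},\dots,\hat w_j^{<\nu}]$. Since $g^{(j)}$ is bounded, again $w=W(d)+O(\varepsilon^\nu)$. Now $d^{<\nu}=\hat w^{<\nu}$ by Lemma 2(b).

*Power series.* Each operator $A_i$ in rule (iii) has norm $O(\varepsilon^\alpha)$. So the terms of $H(A_1,\dots,A_s)w$ of degree at least $N$ sum to $O(\varepsilon^{1+N\alpha})$. In the model system these terms are supported on weights at least $1+N\alpha$, by Lemma 2(b). Choose $N$ with $1+N\alpha\ge\nu$. The finitely many remaining terms are covered by repeated use of the previous step.

*The solution.* The assertion holds for $h^*$ at level $1$. Suppose it holds at level $\nu$, and put $d=\hat v+\hat g((\hat h^*)^{<\nu})$. Since $g'=O(\varepsilon^\alpha)$, identity (11) gives

$$h^*=v+g(h^*)=W(d)+O(\varepsilon^{\nu+\alpha}).$$

Let $\rho(\tau)<\nu+\alpha$. If all children of $\tau$ have weight less than $\nu$, then $d_\tau=\hat h^*_\tau$. Otherwise both numbers vanish, by Lemma 2(b). So the assertion holds at level $\nu+\alpha$, and hence at every level. □

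By Lemma 5, only finitely many error trees lie below any given weight. Together with Lemma 3(b), this shows that the infimum in (8) is a finite minimum. The proof also lists all error trees of weight at most $r^m$ in finitely many steps. Subtracting (13) for $h^*$ from (13) for $h_+$, at the level $\nu=p(r)$, we obtain

$$\|h_+-h^*\|\le C_1\,\varepsilon^{p(r)}.\tag{14}$$

## 4 Semilocal convergence

We now obtain existence, uniqueness and an a priori error bound for every method of the class.

**Theorem 1** *Let a method and a smoothness $r=k+q>1$ satisfy (C), and put $p=p(r)$. There are constants $C$ and $R$, depending only on the method, $k$, $q$ and $\beta M$, with the following property. Suppose that (A1)-(A3) hold, $0<C\eta<1$ and $B(x_0,R\eta)\subseteq\Omega$. Then the iterates are well defined and converge to a solution $x^*\in\overline{B(x_0,2\eta)}$ of (1). This solution is unique in $B(x_0,(\beta M)^{-1/\alpha})\cap\Omega$, and*

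$$\|x_n-x^*\|\le2\eta\,(C\eta)^{p^n-1},\qquad n\ge0.\tag{15}$$

*Proof* Let $\bar\varepsilon$, $R_0$ and $C_1$ be the constants belonging to (14). Put $R=6R_0+4$ and $C_2=3^pC_1$. Choose $C\ge2C_2^{1/(p-1)}$ so large that $C\eta<1$ implies $6\eta\le\bar\varepsilon$ and $\beta M(R\eta)^\alpha\le\frac12$.

On the convex set $B(x_0,(\beta M)^{-1/\alpha})\cap\Omega$ we have $\|I-\Gamma_0F'(x)\|<1$, so $F$ is injective there. On $B(x_0,R\eta)$ this norm is at most $\frac12$. By the Banach lemma, on that ball

$$\|F'(x)^{-1}F'(x_0)\|\le2,\qquad\|F'(x)^{-1}\|\le2\beta .$$

Section 3, applied at $x_0$, gives a solution $x^*$ with $\|x^*-x_0\|\le2\eta$.

Suppose that $\|x-x^*\|\le2\eta$. Then

$$\|\Gamma F(x)\|\le2\|\Gamma_0(F(x)-F(x^*))\|\le3\|x-x^*\|.$$

With $\varepsilon=3\|x-x^*\|$, we have $B(x,R_0\varepsilon)\subseteq B(x_0,R\eta)$, and $x+h^*=x^*$ by injectivity. So (14) gives

$$\|x_+-x^*\|\le C_2\|x-x^*\|^p.\tag{16}$$

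Since $C_2(2\eta)^{p-1}\le(C\eta)^{p-1}<1$, the bound (15) follows by induction. □

## 5 Exact R-order analysis

In this section we show that $p=p(r)$ cannot be improved. Fix an error tree $\tau$ with $\rho(\tau)=p$. Let $S$ consist of $\tau$ and all its subtrees, ordered so that children precede parents. On $\mathbb R^S$ we use the maximum norm $|\cdot|$ and the scaling $E=\operatorname{diag}(\varepsilon^{\rho(\sigma)})$.

**Lemma 6** *For $0<\varepsilon\le1$ there is a $C^\infty$ map $\psi^\varepsilon:\mathbb R^S\to\mathbb R^S$ such that $\psi^\varepsilon_\bullet=0$, each $\psi^\varepsilon_\sigma$ depends only on the coordinates of the children of $\sigma$, and the following hold.*

(a) *The map $\psi^\varepsilon$ satisfies (A3) on $\mathbb R^S$, with a constant $M_0$ independent of $\varepsilon$.*

(b) *We have $\psi^\varepsilon(Ey)=E\hat g(y)$ for $y$ near any grid point.*

(c) *For each $\sigma\ne\bullet$, either all children of $\sigma$ have smaller weight than $\sigma$, or there is a child $\sigma'$ of smaller weight such that $\psi^\varepsilon_\sigma(Ey)=0$ whenever $y_{\sigma'}$ is a node.*

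*Proof* Let $\sigma=[\sigma_1^{a_1},\dots,\sigma_l^{a_l}]$, put $\rho_i=\rho(\sigma_i)$, and let $\theta$ be a maximizer in (7). If $|a|\le r$, then $\theta=a$, and we put $s=0$. Otherwise $\sum\theta_i=r$, and we let $s$ be the largest $\rho_i$ with $\theta_i<a_i$. In both cases, maximality gives

$$\theta_i=a_i\ \text{ if }\rho_i>s,\qquad\theta_i=b_i\ \text{ if }\rho_i<s,\qquad\rho(\sigma)=rs+\sum_i\theta_i(\rho_i-s).\tag{17}$$

Put $\lambda_i=\varepsilon^{\rho_i-s}$. Fix a smooth function $\chi$ supported in $[-1,1]$ and equal to $1$ near $0$. Define

$$f_i(\xi)=\lambda_i^{\theta_i}N_{\sigma_i,a_i}(\xi/\lambda_i)\Big(1-\prod_t\big(1-\chi(\xi-\lambda_it)\big)\Big),$$

where $t$ runs over the nodes of $\sigma_i$. Each point of the support of $f_i$ satisfies $|\xi-\lambda_it|\le1$ for some node $t$. Expanding about that node gives

$$\lambda_i^{\theta_i}N_{\sigma_i,a_i}(\xi/\lambda_i)=\sum_{j=b_i}^{a_i}c_j\,\lambda_i^{\theta_i-j}(\xi-\lambda_it)^j,$$

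with $c_j$ independent of $\varepsilon$. By (17), every factor $\lambda_i^{\theta_i-j}$ is at most $1$. So $f_i$ and each of its derivatives are bounded uniformly in $\varepsilon$.

Let $\psi^\varepsilon_\sigma(h)$ be the function

$$\varepsilon^{rs}\prod_if_i(\varepsilon^{-s}h_{\sigma_i})\tag{18}$$

minus its linear part at $0$. The $j$-th derivative of (18) is $O(\varepsilon^{s(r-j)})$, which is bounded for $j\le k$. The values of the $k$-th derivative at $h$ and $h'$ differ by at most a constant times

$$\min\{\varepsilon^{sq},\ \varepsilon^{s(q-1)}|h-h'|\}\le|h-h'|^q.$$

This proves (a). Near the scaled grid points all cut-off factors equal $1$, so (b) follows from (17).

For (c), if $l=1$ or $b=0$, then all children are lighter than $\sigma$ by (9). Otherwise $l\ge2$ and some $b_i\ge1$. Then $\sigma_i$ is lighter than $\sigma$ by (9), the function (18) has no linear part, and $f_i(\lambda_it)=0$ at every node $t$. □

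**Theorem 2** *Let a method and a smoothness $r=k+q>1$ satisfy (C), and put $p=p(r)$. There are constants $M,c>0$ such that the following hold for all sufficiently small $\eta>0$.*

(a) *Some $C^\infty$ system on $\mathbb R^S$ satisfies (A1)-(A3) with $\beta=1$ and has $\|x_1-x^*\|\ge c\,\eta^p$.*

(b) *Some operator $F:\ell^2\to\ell^2$ satisfies (A1)-(A3) with $\beta=2$ and has*

$$\|x_n-x^*\|\ge(c\eta)^{p^n}\qquad\text{for all }n\ge0.\tag{19}$$

*By (15) and (19), the iterates in (b) converge with R-order exactly $p$.*

*Proof* (a) Take $F(h)=h-\varepsilon\hat v-\psi^\varepsilon(h)$, with $x_0=0$ and $\varepsilon=\eta$. Then $\Gamma_0=I$, $v=E\hat v$ and $g=\psi^\varepsilon$. By Lemma 6(b) and induction along the list, each vector $w$ equals $E\hat w$. The solution is $E\hat h^*$. Hence $x_1-x^*=Ee$, and its $\tau$-coordinate is $e_\tau\eta^p$.

(b) We link copies of this system, so that the error left by one copy becomes the input of the next.

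*Step 1: one block.* Write points of $\mathbb R^S$ as $(t,U)$, where $t$ is the leaf coordinate. Write $E\hat h^*=(\varepsilon,\zeta^\varepsilon)$. Then $|\zeta^\varepsilon|\le\varepsilon$ for small $\varepsilon$. After translating the solution to the origin, the system in (a) becomes

$$(t,\ U-\phi^\varepsilon(t,U))=0,\tag{20}$$

where $\phi^\varepsilon(t,U)$ consists of the non-leaf components of $\psi^\varepsilon(E\hat h^*+(t,U))-\psi^\varepsilon(E\hat h^*)$. We have $\phi^\varepsilon(0)=0$ and $(\phi^\varepsilon)'(0)=O(\varepsilon^\alpha)$. One step of the method maps

$$(-\varepsilon,-\zeta^\varepsilon)\ \longmapsto\ \big(0,\ (e_\sigma\varepsilon^{\rho(\sigma)})_{\sigma\ne\bullet}\big).\tag{21}$$

By Lemma 6(c),

$$t=0\ \text{ and }\ U_\sigma=0\text{ for all }\rho(\sigma)<p\quad\Longrightarrow\quad\phi^\varepsilon_\sigma(t,U)=0\text{ for all }\rho(\sigma)\le p.\tag{22}$$

*Step 2: the chain.* Let $0<\kappa<1$ satisfy $\kappa|e_\tau|\le1$; it will be fixed in Step 3. Put

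$$\eta_0=\eta/3,\qquad\eta_{n+1}=\kappa|e_\tau|\,\eta_n^p .$$

The unknown is $x=(t_0,U_0,U_1,\dots)$. Define the linear functions $t_{n+1}=-\kappa\operatorname{sgn}(e_\tau)\,(U_n)_\tau$, and let

$$F(x)=\Big(t_0,\ \big(U_n-\phi^{\eta_n}(t_n,\,U_n-t_nZ_n)\big)_{n\ge0}\Big),\qquad x_0=(-\eta_0,0,0,\dots).\tag{23}$$

For any constant vectors $Z_n$, this system is triangular and has the solution $0$. Its iterates are defined coordinate by coordinate. We choose

$$Z_n=-\big(U_n(x_n)+\zeta^{\eta_n}\big)/\eta_n,\quad\text{with each entry clipped to }[-2,2].\tag{24}$$

This is a valid recursion. The entry $(Z_n)_\sigma$ occurs only in equations that come after the coordinate $(U_n)_\sigma$, so it does not affect that coordinate of any iterate. Until Step 5 we truncate (23) after an arbitrary block $N$, which does not change the coordinates retained.

*Step 3: a uniform estimate.* Let $F_n$ be the system in the independent unknowns $(t_n,U_n,\dots,U_N)$ that consists of the component $t_n$ and the blocks $n,\dots,N$ of (23). Put $\Lambda=\kappa^{-1-\alpha}$ and use the norm

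$$\|x\|_n=\max\Big\{|t_n|,\ \max_{j\ge n}\Lambda^{j-n}|U_j|\Big\}.$$

The linear map $x\mapsto(t_j,U_j-t_jZ_j)$ has norm at most $3$ for $j=n$, and at most $3\kappa\Lambda^{n+1-j}$ for $j>n$. Under composition with a linear map, each quantity in (A3) is multiplied by at most a power of its norm, with exponent between $1+\alpha$ and $r$. So block $j>n$ satisfies (A3) with constant

$$3^rM_0\,\Lambda^{j-n}(\kappa\Lambda^{n+1-j})^{1+\alpha}=3^rM_0\,\Lambda^{-\alpha(j-n-1)}.\tag{25}$$

Thus $F_n$ satisfies (A3) with constant $3^rM_0$, for all $\kappa$, $n$ and $N$. The contribution of block $j$ to $F_n'(0)-I$ is $O(\kappa\Lambda\eta_j^\alpha)$. If $\eta$ is small enough in terms of $\kappa$, it follows that $\|F_n'(x)-I\|\le\frac12$ for $\|x\|_n\le\eta$.

For $\|x\|_n\le\eta_n$ we then have $\|\Gamma\|\le2$ and $\|v\|_n\le3\eta_n$. By (14), one step for $F_n$ gives

$$\|x_+\|_n\le C_3\,\eta_n^p,\tag{26}$$

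where $C_3$ is independent of $\kappa$, $n$ and $N$. We now fix $\kappa$ so that $C_3\kappa^\alpha\le|e_\tau|$.

*Step 4: the iterates.* Let $V_0$ be the whole space, and put

$$V_{n+1}=\{x\in V_n:\ t_n=0,\ \ (U_n)_\sigma=0\text{ for all }\rho(\sigma)<p\}.$$

By (22) and induction, $F$ maps $V_n$ into itself, and $t_n(F(x))=t_n(x)$ on $V_n$. By equivariance, a step that starts in $V_n$ stays in $V_n$. It acts on $(t_n,U_n,\dots,U_N)$ as a step for $F_n$.

We prove by induction that

$$x_n\in V_n,\qquad t_n(x_n)=-\eta_n,\qquad\|x_n\|_n\le\eta_n.\tag{27}$$

This holds for $n=0$. Assume it for $n$. Then no clipping occurs in (24). The linear map $(t_n,U_n)\mapsto(t_n,U_n-t_nZ_n)$ conjugates the first two components of $F_n$ to (20) with $\varepsilon=\eta_n$. By (24), it sends $x_n$ to $(-\eta_n,-\zeta^{\eta_n})$. So (21) gives

$$t_n(x_{n+1})=0,\qquad U_n(x_{n+1})=(e_\sigma\eta_n^{\rho(\sigma)})_{\sigma\ne\bullet}.$$

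Since $e_\sigma=0$ for $\rho(\sigma)<p$, we obtain $x_{n+1}\in V_{n+1}$ and $t_{n+1}(x_{n+1})=-\eta_{n+1}$. For $j>n$, the estimate (26) gives

$$\Lambda^{j-n-1}|U_j(x_{n+1})|\le C_3\kappa^{1+\alpha}\eta_n^p\le\eta_{n+1}.$$

This proves (27).

*Step 5: the Hilbert space.* Give the full sequences the norm $\big(t_0^2+\sum_j\Lambda^{2j}\|U_j\|_2^2\big)^{1/2}$. The resulting space is isometric to $\ell^2$, and its norm dominates $\|\cdot\|_0$.

The terms $\phi^{\eta_j}$ in (23) vanish at $0$. The norms of their derivatives at $0$ have sum $O(\eta^\alpha)$. Their constants in (A3) are summable, by (25) with $n=0$. Hence (23) converges, together with its first $k$ derivatives, uniformly on bounded sets. It defines a $C^k$ operator that satisfies (A3) with $M$ independent of $\eta$.

For small $\eta$ we have $\|F'(x)-I\|\le\frac12$ when $\|x\|\le\eta$. This gives (A1) with $\beta=2$, and (A2) because $3\eta_0=\eta$. By Theorem 1 the iterates exist in this space. By equivariance their coordinates are those found above. Therefore

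$$\|x_n-x^*\|\ge|t_n(x_n)|=\eta_n\ge(c\eta)^{p^n}$$

for any $0<c\le\frac13(\kappa|e_\tau|)^{1/(p-1)}$. □

Theorems 1 and 2 also show that $p(r)$ does not depend on the order in which the nodes are listed.

## 6 The order as a function of the smoothness

Let $p_\infty$ be the least number of leaves of an error tree. By part (a) below, $p(r)=p_\infty$ for all large $r$. So $p_\infty$ is the classical order of the method for smooth systems.

**Theorem 3** *The order function of a method has the following properties.*

(a) *We have $\min\{r,p_\infty\}\le p(r)\le\min\{r^m,p_\infty\}$. In particular, $p(r)=\min\{r,p_\infty\}$ if the method uses one value of $F$ per step.*

(b) *On each interval $[r_0,\infty)$ with $r_0>K$, the function $p$ is continuous and non-decreasing, and it consists of finitely many polynomial pieces with integer coefficients.*

(c) *If two methods have order functions $p_1$ and $p_2$, their composition has order function $p_1p_2$ for all $r$ greater than the orders of the derivatives used.*

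*Proof* (a) Induction in (7) gives $\min\{r,|\tau|\}\le\rho(\tau)\le|\tau|$. For the lower bound, note that $\rho(\tau)\ge r$ if $|a|\ge r$, and that $\rho(\tau)=\sum a_i\rho(\sigma_i)$ otherwise. Now use (8) and Lemma 3(b).

(b) Each $\rho(\tau)$ is non-decreasing in $r$ and constant for large $r$. For $k\le r\le k+1$, it equals $\sum a_i\rho(\sigma_i)$ or the largest of finitely many expressions $\sum\gamma_j\rho(\sigma_j)+(r-k)\rho(\sigma_i)$ with integer $\gamma$. By induction, it has all the stated properties. By Lemma 5, only finitely many error trees have weight at most $p_\infty$ at $r_0$. For $r\ge r_0$, the number $p(r)$ is the least of their weights.

(c) Let $h$ be the first step. At $x+h$, the data (4) are

$$(I-g'(h))^{-1}(v-h+g(h))\quad\text{and}\quad y\mapsto(I-g'(h))^{-1}\big(g(h+y)-g(h)-g'(h)y\big).$$

So the composition is again a method. Using (16) twice gives an error $O(\eta^{p_1p_2})$, and Theorem 2(a) then shows that $p\ge p_1p_2$.

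For the converse, carry out Steps 1-4 of the proof of Theorem 2 with two blocks, one built from each method. This gives systems that satisfy (A1)-(A3) with $\beta$ and $M$ independent of $\eta$. Their error after the two steps is at least a constant times $\eta^{p_1p_2}$. By (14), $p\le p_1p_2$. □

The threshold for the classical order is therefore $r^*=\inf\{r>K:p(r)=p_\infty\}$, and it is always an algebraic number.

Part (a) settles all methods with one value of $F$, however many derivatives they evaluate. For instance, Jarratt's fourth-order method has $p(r)=\min\{r,4\}$. It needs a Lipschitz third derivative, and no smaller Hölder exponent is enough. We finish with three examples that use two values of $F$.

**Example 6.1** Consider the methods (2), with $Q$ analytic at $0$ and $k\ge2$. Put $G=g''(v/2)[v,\cdot]$ and $J=\frac12g''(v/2)[Gv,\cdot]$. Then

$$z=\big(I+\tfrac12G+G^2Q(G)\big)v,\qquad h_+=z+H(v-z+g(z)),$$

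where $H=I+G+G^2+J+\delta G^3$. With $\bar A=\int_0^1g'(h^*+t(z-h^*))\,dt$, we have

$$h_+-h^*=[I-H(I-\bar A)](z-h^*).\tag{28}$$

Let $s=\min\{r,3\}$ and $s'=\min\{r-1,3\}$. Taylor's formula gives $z-h^*=O(\varepsilon^s)$ and $\bar A=g'(v)+J+O(\varepsilon^s)$. The midpoint rule gives

$$g'(v)=\int_0^1g''(tv)[v,\cdot]\,dt=G+O(\varepsilon^{s'}).$$

So the bracket in (28) is $O(\varepsilon^{s'})$. By Theorem 2(a), $p(r)\ge s+s'=\min\{2r-1,r+2,6\}$.

For the reverse inequality, consider any method that uses $F(x)$ and $F'(x)$, then one second derivative $g''(u)$, and then one value $g(z)$. Necessarily $u=\theta v$ for a constant $\theta$. Define

$$\pi_1(t)=\begin{cases}t^3-3\theta t^2,&\theta\ne\frac13,\\ t^4-\frac23t^2,&\theta=\frac13,\end{cases}\qquad\pi_2(t)=\begin{cases}t^2-2\theta t,&\theta\ne\frac12,\\ t^3-\frac34t,&\theta=\frac12.\end{cases}$$

Then $\pi_1''(\theta)=\pi_2'(\theta)=0$ and $\pi_1(1)\pi_2(1)\ne0$. Let $d_1$ and $d_2$ be the two degrees, and regard $\pi_1$ as a function of $y_\bullet$. By Lemma 3(a), $\ell_{\pi_1}$ vanishes at $\hat u$ and $\hat z$ and equals $\pi_1(1)$ at $\hat h^*$. Hence $\pi(y)=\pi_2(y_\bullet)\,\ell_{\pi_1}(y)$ satisfies

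$$\pi(0)=0,\quad\pi'(0)=0,\quad\pi''(\hat u)=0,\quad\pi(\hat z)=0,\quad\pi(\hat h^*)\ne0 .$$

By Lemma 3(a) again, $\ell_\pi(e)\ne0$. The functional $\ell_\pi$ involves only trees $[\bullet^j,[\bullet^i]]$ with $i\le d_1$ and $j\le d_2$. Therefore

$$p(r)\le\min\{r,d_1\}+\min\{r-1,d_2\}.$$

The pair $(d_1,d_2)$ is $(3,2)$, $(4,2)$ or $(3,3)$. In each case the bound is at most $\min\{2r-1,r+2,6\}$.

This proves (3). It also shows that the methods (2) are optimal, among methods with this sequence of evaluations, at every smoothness. For an integral equation with the nonlinearity $|x|^{5/2}$, as in [2, Example 4.2], we have $r=\frac52$. From sufficiently good starting points the R-order is then at least $4$, even if the solution has zeros.

**Example 6.2** The sixth-order method of Sharma and Arora [6], also studied in [7], is

$$A=g'(\tfrac23v),\qquad z=\big(I+\tfrac34A+\tfrac98A^2\big)v,\qquad h_+=z+\big(I+\tfrac32A\big)(v-z+g(z)).$$

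Here $K=1$, so every $r>1$ is allowed. We find an error tree by running the model system.

The nodes of the leaf are $0,1,\frac23$. Take $\sigma=[\bullet^4]$ and $\tau=[\bullet^2,\sigma]$, and write $t=y_\bullet$. Then

$$P_\sigma=t^2(t-1)(t-\tfrac23),\qquad P_\tau=t(t-1)\,y_\sigma .$$

In the coordinates $(\bullet,\sigma,\tau)$ we have $A\xi=(0,-\frac4{27}\xi_\bullet,-\frac29\xi_\sigma)$, and

$$\hat z=(1,-\tfrac19,\tfrac1{27}),\qquad\hat h_+=(1,0,-\tfrac1{27}),\qquad\hat h^*=(1,0,0).$$

So $\tau$ is an error tree, and $p(r)\le\rho(\tau)=\min\{r,4\}+\min\{r-1,2\}$.

Conversely, the step $z$ has classical order $4$ and uses one value of $F$. By Theorem 3(a) and (14), $z-h^*=O(\varepsilon^{\min\{r,4\}})$. Both $\bar A-\frac32A$ and $A\bar A$ are $O(\varepsilon^{\min\{r-1,2\}})$. So (28), with $H=I+\frac32A$, gives the reverse inequality. Hence

$$p(r)=\min\{2r-1,\ r+2,\ 6\}\qquad(r>1),$$

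and order six requires $r\ge4$.

**Example 6.3** The threshold $r^*$ cannot in general be read from the leading term of the classical error equation. Take two consecutive Chebyshev steps and add the vector $T^4v$, where $T=g''(0)[v,\cdot]$.

By Theorem 3, the two steps alone have order $\min\{r,3\}^2$ for $r>2$. The added vector is always $O(\varepsilon^5)$, and it has exactly this order for the scalar function $g(h)=h^2$. By (14), Theorem 2(a) and the continuity of $p$, it follows that

$$p(r)=\min\{r^2,5\}\qquad(r>2).$$

The leading error term $T^4v$ involves no derivative beyond $F''$. Nevertheless, the least smoothness that guarantees order five is $r^*=\sqrt5$.
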